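# Weighted Information Gain as Mutual Information: A Dimension-Free Entropy Inequality and Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of *generalized kernelized bandits* (GKBs) by Metelli, Drago, and Mussi relies on the *weighted information gain* $\widetilde\Gamma_T(f^*)$, a log-determinant defined by analogy with the Gaussian case. We ask whether this quantity measures information, and we show that it does. Let $f^*$ be a Gaussian process with variance at most $v$, and let $R_s$ be the self-concordance constant of the rewards. For every horizon and every adaptive learner, the mutual information between $f^*$ and the history lies between $\mathbb E[\widetilde\Gamma_T(f^*)]$ and $(1+R_s^2v/6)\,\mathbb E[\widetilde\Gamma_T(f^*)]$. The difference is bounded by a constant whenever the maximal information gain satisfies $\sum_t(\gamma_t/t)^2<\infty$, and the threshold $\gamma_T\asymp\sqrt T$ is sharp. The expected weighted *maximal* information gain is asymptotically the largest information any learner can collect. The main tool, of independent interest, is a dimension-free converse to the reverse logarithmic Sobolev inequality. Finally, we show that Thompson sampling on finite decision sets has Bayesian regret $\widetilde O(\sqrt{\gamma_TT/\overline\kappa_*})$, up to a transient term, where $1/\overline\kappa_*$ is the expected reward variance of the optimal decision.

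**Keywords:** Generalized kernelized bandits, information gain, log-concave measures, Thompson sampling

## 1. Introduction

The difficulty of a *kernelized bandit* (KB; Srinivas et al., 2010) is usually measured by the *information gain* $\Gamma_T$, the log-determinant of a regularized Gram matrix. The name is justified by an identity: with a Gaussian process (GP) prior and Gaussian rewards, $\Gamma_T$ is the mutual information between the unknown function and the observations. In *generalized linear bandits* (GLBs; Filippi et al., 2010), instead, rewards come from an *exponential family* (EF) with inverse link function $\mu$, and sharp analyses weight each sample by the slope $\dot\mu$ (Faury et al., 2020; Abeille et al., 2021).

Metelli et al. (2025) merged the two models into *generalized kernelized bandits* (GKBs). They inserted the slopes $\dot\mu(f^*(x_t))$ into the Gram matrix and called the result the *weighted information gain* $\widetilde\Gamma_T(f^*)$. Its maximum over decisions is the *weighted maximal information gain* $\widetilde\gamma_T(f^*)$. These quantities control their concentration inequality and their regret bound (see also Akhavan et al., 2025). However, the identity that justifies the name is not carried over. In this work, we ask:

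> *Is the weighted information gain the information that the learner gains?*

There are reasons for doubt. The quantity $\widetilde\Gamma_T(f^*)$ sees the likelihood only through its curvature at one point, whereas mutual information depends on the whole posterior. The classical link between the two is the Laplace approximation (Clarke and Barron, 1990; Huang and Zhang, 2018), which needs a fixed dimension and a posterior that concentrates in every direction. In a GKB, the dimension is infinite, the decisions depend on past rewards, and a good learner deliberately leaves most directions unexplored. We therefore need to compute the entropy of a posterior without approximating it by a Gaussian.

**Outline and Contributions.**

- In Section 3, we formulate the Bayesian GKB problem and introduce the quantity that governs our error terms.
- In Section 4, we discuss the limitations of existing results. We then prove that the entropy of a log-concave density is given by the average log-determinant of the Hessian of its potential, up to one sixth of the mean squared third derivative (Theorem 4.1).
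- In Section 5, we answer the question. We bound the mutual information from both sides by $\mathbb E[\widetilde\Gamma_T(f^*)]$, for every adaptive learner (Theorem 5.1). We identify $\mathbb E[\widetilde\gamma_T(f^*)]$ with the maximal information under feedback (Theorem 5.2), and we show that the error terms are essentially tight (Theorem 5.3).
- In Section 6, we show that the same quantity controls the Bayesian regret of Thompson sampling (Theorem 6.1).

All proofs are in the appendices.

## 2. Preliminaries

**Notation.** We write $h(X)$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_A^2=\langle g,Ag\rangle$. Logarithms are natural. An object indexed by $t$ uses the first $t$ rounds.

**Kernel and Information Gain.** The decision set $\mathcal X$ is a compact metric space, possibly finite. The kernel $k$ is continuous, with reproducing kernel Hilbert space $\mathcal H$, feature map $\phi$, and $k(x,x)\le K^2$. We fix $\lambda>0$ and set $v:=K^2/\lambda$. For decisions $x_1,\dots,x_t$,
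$$\Gamma_t:=\tfrac12\log\det\Big(I+\lambda^{-1}\sum_{s\le t}\phi(x_s)\phi(x_s)^\top\Big),\qquad \gamma_t:=\sup_{x_1,\dots,x_t}\Gamma_t .$$

**Canonical Exponential Families.** Rewards have density $p(y\mid z)=\exp(yz-m(z))$, $z\in\mathbb R$, with respect to a base measure that is not a point mass. The mean is $\mu(z)=m'(z)$ and the variance is $\dot\mu(z)>0$. The dispersion parameter of Metelli et al. (2025) is removed by dividing $y$ and $m$ by it, which only rescales the regret.

**Weighted Information Gain.** For a bounded $f:\mathcal X\to\mathbb R$, following Metelli et al. (2025), let
$$\widetilde V_t(f):=\lambda I+\sum_{s\le t}\dot\mu(f(x_s))\,\phi(x_s)\phi(x_s)^\top,$$
$$\widetilde\Gamma_t(f):=\tfrac12\log\det\big(\lambda^{-1}\widetilde V_t(f)\big),\qquad \widetilde\gamma_t(f):=\sup_{x_1,\dots,x_t}\widetilde\Gamma_t(f).$$
Only the values of $f$ appear, so $f$ need not belong to $\mathcal H$.

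## 3. Bayesian Generalized Kernelized Bandits

### 3.1 Problem Formulation

**Setting.** At round $t$, a learner $\pi$ selects $x_t$ as a possibly randomized function of the history $\mathcal I_{t-1}=(x_1,y_1,\dots,x_{t-1},y_{t-1})$. It then observes $y_t\sim p(\cdot\mid f^*(x_t))$.

**Information and Regret.** With $x^*$ a maximizer of $f^*$, we define
$$\mathrm{MI}_T(\pi):=I(f^*;\mathcal I_T),\qquad \mathrm{BR}(\pi,T):=\mathbb E\sum_{t\le T}\big(\mu(f^*(x^*))-\mu(f^*(x_t))\big).$$
Expectations are over $f^*$, the rewards, and the randomness of the learner.

**Assumption 3.1 (Gaussian prior).** *$f^*$ is a centered GP with covariance $\lambda^{-1}k$ and continuous paths.*

**Assumption 3.2 (Self-concordance).** *$|\ddot\mu(z)|\le R_s\dot\mu(z)$ for all $z\in\mathbb R$.*

Both assumptions hold throughout. The first is the prior under which $\Gamma_T$ is a mutual information for unit-variance Gaussian rewards. The second holds with $R_s=1$ for Bernoulli and Poisson rewards, and with $R_s=0$ for Gaussian ones. It implies
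$$\dot\mu(z)\le e^{R_s|z-z'|}\dot\mu(z'),\qquad |\dot\mu(z)-\dot\mu(z')|\le R_s|\mu(z)-\mu(z')|.\tag{1}$$
By (1) and Fernique's theorem, $\max_x\dot\mu(f^*(x))$ and $\max_x1/\dot\mu(f^*(x))$ have moments of all orders. We do not assume bounded rewards.

### 3.2 Problem Characterization

**Non-Linearity.** We use the averaged indices
$$\overline\kappa_*:=\frac1{\mathbb E[\dot\mu(f^*(x^*))]},\qquad \overline\kappa_{\mathcal X}:=\mathbb E\Big[\max_x\frac1{\dot\mu(f^*(x))}\Big].$$
Let $w_t:=\dot\mu(f^*(x_t))$ and $W_T:=\sum_{t\le T}w_t$. As in Abeille et al. (2021), the second inequality in (1) gives
$$\mathbb E[W_T]\le T/\overline\kappa_*+R_s\,\mathrm{BR}(\pi,T).\tag{2}$$

**Second-Order Information Gain.** For $r\ge0$, let $\overline\gamma(r)$ be the supremum of $\frac12\log\det(I+\lambda^{-1}\sum_ic_i\phi(x_i)\phi(x_i)^\top)$ over finitely many decisions and weights $c_i\ge0$ with $\sum_ic_i\le r$. We define
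$$J(r):=\int_0^r\Big(\frac{2\overline\gamma(u)}{u}\Big)^2du .$$
Neither quantity depends on $\mu$.

**Lemma 3.1.** *The functions $\overline\gamma$ and $J$ are concave, and $2\overline\gamma(r)/r$ is at most $v$ and decreases to zero. For every integer $T\ge1$,*
$$\gamma_T\le\overline\gamma(T)\le(1+v)\gamma_T,\qquad J(T)\le v^2+4(1+v)^2\sum_{1\le t<T}(\gamma_t/t)^2 .$$

Thus, if $\gamma_T\asymp T^a$, then $J(T)$ is of order $1$ for $a<1/2$, of order $\log T$ for $a=1/2$, and of order $T^{2a-1}$ for $a>1/2$.

## 4. Challenges and New Technical Tools

We first explain why known results do not settle the question (Section 4.1), and then present our entropy inequality (Section 4.2). Table 1 summarizes the comparison.

| Result | Two-sided | Finite horizon | Dimension-free | Curvature used |
|---|---|---|---|---|
| Clarke and Barron (1990); Huang and Zhang (2018) | yes | no | no | at $f^*$ |
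| Seeger et al. (2008) | no | yes | yes | worst case |
| Efroimovich (1979), determinant form | no | yes | yes | averaged |
| **Theorem 5.1** | **yes** | **yes** | **yes** | **at $f^*$** |

*Table 1: Results relating information to a log-determinant.*

### 4.1 Limitations of Existing Information Bounds

**Asymptotic Expansions.** For a fixed design in finite dimension, $\mathbb E[\widetilde\Gamma_T(f^*)]$ is a familiar approximation of mutual information in experimental design (Chaloner and Verdinelli, 1995) and neural coding (Brunel and Nadal, 1998; Huang and Zhang, 2018). Huang and Zhang (2018, Theorem 2.1) prove an error of order $1/T$. They assume, among other conditions, that the inverse of the regularized Fisher matrix is $O(1/T)$. This never holds in infinite dimension, where $\widetilde V_T^{-1}(f^*)$ has norm $1/\lambda$.

**Worst-Case Curvature.** Seeger et al. (2008) bound the log-loss regret of GP prediction by a log-determinant in which every weight is replaced by $\sup_z\dot\mu(z)$. This discards the dependence on $f^*$ and is vacuous for Poisson rewards.

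**Averaged Curvature.** Efroimovich's inequality (see Aras et al., 2019) yields the upper bound $\frac12\log\det(\lambda^{-1}\mathbb E[\widetilde V_T(f^*)])$. Recent certificates based on the dimensional logarithmic Sobolev inequality also average before taking the determinant (Doumbouya et al., 2026). For an adaptive learner, this charges for all the directions it might have explored, including those it did not explore on the realized run.

### 4.2 A Dimension-Free Two-Sided Entropy Inequality

Let $\psi\in C^3(\mathbb R^n)$ have positive definite Hessian. At a given point, let $\eta_1,\dots,\eta_n$ be the eigenvalues of $\nabla^2\psi$, and let $\psi_{ijk}$ be the third derivatives in an orthonormal eigenbasis. The squared norm of the third derivative in the Hessian metric is
$$\|\nabla^3\psi\|_\psi^2:=\sum_{i,j,k}\frac{\psi_{ijk}^2}{\eta_i\eta_j\eta_k}.$$

**Theorem 4.1 (Two-Sided Entropy Inequality).** *Let $X$ have density $e^{-\psi}$, with $\psi$ as above and $\mathbb E\sum_i|\log\eta_i(X)|<\infty$. Define*
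$$D(\psi):=\frac n2\log(2\pi e)-\frac12\,\mathbb E\big[\log\det\nabla^2\psi(X)\big]-h(X).$$
*Then*
$$0\le D(\psi)\le\frac16\,\mathbb E\big[\|\nabla^3\psi(X)\|_\psi^2\big].$$

Both sides are affine invariant and additive over products. No smallness of $\nabla^3\psi$ is required.

The constant is optimal up to a factor of two. Take $\psi(x)=e^x-ax+\log\Gamma(a)$ with $a>1$, where $\Gamma$ is here Euler's function. Then $\mathbb E\|\nabla^3\psi\|_\psi^2=1/(a-1)$, while Stirling's formula gives
$$D(\psi)=\tfrac12\log(2\pi e)-a-\log\Gamma(a)+\big(a-\tfrac12\big)\frac{\Gamma'(a)}{\Gamma(a)}=\frac1{12a}+O(a^{-2}).$$

**Related Inequalities.** The bound $D(\psi)\ge0$ is the *reverse logarithmic Sobolev inequality* of Artstein-Avidan et al. (2012); see Caglar et al. (2016) for a short proof. Caglar and Werner (2013) show that a small deficit forces closeness to a Gaussian. Our contribution is the *upper* bound on the deficit, which to our knowledge is new.

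The proof observes $X$ through a Gaussian channel, a standard device for studying deficits (e.g., Eldan et al., 2020). At each noise level, we bound the conditional variance from below using a position-dependent vector field, as in the weighted van Trees inequalities (Bobrovsky et al., 1987; Gill and Levit, 1995). The key point is that, when the field is the inverse Hessian, the error is an exact derivative in the signal-to-noise ratio. It can therefore be integrated with no loss in the dimension.

## 5. Weighted Information Gain: Information Analysis

In a canonical EF, the Hessian of the negative log-posterior at $f$ is $\widetilde V_T(f)$, whatever the rewards. Moreover, given the history, $f^*$ is a sample from the posterior. Applying Theorem 4.1 to the posterior therefore produces $\widetilde\Gamma_T(f^*)$.

**Theorem 5.1 (Weighted Information Gain and Mutual Information).** *For every learner $\pi$ and every $T\ge1$, the difference*
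$$\Delta_T(\pi):=\mathrm{MI}_T(\pi)-\mathbb E\big[\widetilde\Gamma_T(f^*)\big]$$
*is non-negative and satisfies:*

*(a)* $\ \Delta_T(\pi)\le\dfrac{R_s^2v}{6}\,\mathbb E[\widetilde\Gamma_T(f^*)]$;

*(b)* $\ \Delta_T(\pi)\le\dfrac{R_s^2}{6}\,J(\mathbb E[W_T])$;

*(c)* $\ \Delta_T(\pi)\le\dfrac{R_s^2}{6}\Big(J(r)+\dfrac{4\overline\gamma(r)}{r}\,\mathbb E[\widetilde\Gamma_T(f^*)]\Big)$ *for every $r>0$.*

Neither $\dim(\mathcal H)$ nor $\overline\kappa_{\mathcal X}$ appears, and $R_s=0$ recovers the Gaussian identity.

By (a), for Bernoulli or Poisson rewards with prior variance at most one, the two quantities are always within a factor $7/6$.

By (b), if $\sum_t(\gamma_t/t)^2<\infty$, they differ by at most the constant $R_s^2J(\infty)/6$, for all horizons and learners. On $[0,1]^d$, this covers the linear kernel, the squared exponential kernel, and Matérn kernels with $\nu>d/2$, for which $\gamma_T=\widetilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021; Janz et al., 2026).

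Combining (a), the bound $\widetilde\Gamma_T(f^*)\le\overline\gamma(W_T)$, Jensen's inequality, and (2), we also obtain
$$\mathrm{MI}_T(\pi)\le\big(1+R_s^2v/6\big)\,\overline\gamma\big(T/\overline\kappa_*+R_s\mathrm{BR}(\pi,T)\big).$$
Hence, a learner with low regret collects no more information, up to constants, than a Gaussian experiment with $T/\overline\kappa_*$ rounds.

We now turn to the maximal version.

**Theorem 5.2 (Weighted Maximal Information Gain).** *Suppose $k(x,x)>0$ for all $x$. As $T\to\infty$,*
$$\sup_\pi\left|\frac{\mathrm{MI}_T(\pi)}{\mathbb E[\widetilde\Gamma_T(f^*)]}-1\right|\to0,\qquad\qquad\frac{\sup_\pi\mathrm{MI}_T(\pi)}{\mathbb E[\widetilde\gamma_T(f^*)]}\to1 .$$

No rate of growth of $\gamma_T$ is assumed. In $\mathbb E[\widetilde\gamma_T(f^*)]$, the decisions are optimized *inside* the expectation. Thus, feedback is asymptotically as valuable as knowing the weights in advance.

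**Theorem 5.3 (Tightness).**

*(i) There is a universal $c>0$ such that, for all large $v$, some Bernoulli instance with $R_s=1$ has $\mathrm{MI}_1\ge c\,v(\log v)^{-3}\,\mathbb E[\widetilde\Gamma_1(f^*)]$.*

*(ii) For every $a\in(0,1)$, there are a Poisson instance with $\gamma_T\asymp T^a$ and a constant $c_a>0$ such that $\sup_\pi\Delta_T(\pi)\ge c_aJ(T)$ for all $T\ge2$.*

So the factor $v$ in (a) is necessary up to logarithms, and the order of (b) is attained. In particular, the difference can diverge as soon as $\gamma_T\asymp\sqrt T$.

## 6. GKB-TS: Algorithm and Regret Analysis

In this section, $|\mathcal X|=N<\infty$ and $R_{\dot\mu}:=\sup_z\dot\mu(z)<\infty$. We consider exact Thompson sampling, with no warm-up and no variance inflation.

> **Algorithm 1 (GKB-TS).** For $t=1,\dots,T$:
> 1. Draw $\widetilde f_t$ from the posterior of $f^*$ given $\mathcal I_{t-1}$.
> 2. Play $x_t\in\arg\max_x\widetilde f_t(x)$ and observe $y_t$.

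**Theorem 6.1 (Regret Bound of GKB-TS).** *Let $\beta:=1+2\log((N+1)T)$, $M:=1+R_{\dot\mu}v$, and $G_T:=1+\mathbb E[\widetilde\Gamma_T(f^*)]$. Then $\mathrm{BR}(\text{GKB-TS},T)\le R_{\rm perm}(T)+R_{\rm trans}(T)$, where*
$$R_{\rm perm}(T)=16\,\beta\sqrt{M\,G_T\,T/\overline\kappa_*},$$
$$R_{\rm trans}(T)=60R_s\beta^2MG_T+32R_{\dot\mu}R_s^3\beta^4M^2\,\overline\kappa_{\mathcal X}\,J(R_{\dot\mu}T)+2R_{\dot\mu}\sqrt v .$$

Here $G_T-1$ is at most $\mathbb E[\widetilde\gamma_T(f^*)]\le\max\{1,R_{\dot\mu}\}\gamma_T$. By Theorem 5.1, it is also at most the information that the algorithm actually collects. The proof combines the decomposition of Russo and Van Roy (2014), the self-bounding inequality (2), and the tools behind Theorem 5.1.

**Discussion for KBs and GLBs.** The bound of Metelli et al. (2025) has order $\gamma_T\sqrt{T/\kappa_*}+\kappa_{\mathcal X}\gamma_T^2$. It is frequentist, so neither result implies the other. In the Bayesian setting, we save a factor $\sqrt{\gamma_T}$ in the permanent term. Moreover, $\overline\kappa_{\mathcal X}$ multiplies only a polylogarithmic factor when $J(\infty)<\infty$.

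For KBs, we recover the rate $\widetilde O(\sqrt{\gamma_TT})$ of Russo and Van Roy (2014), with an additional factor $\sqrt{\log(NT)}$. For GLBs in dimension $d$, the permanent term is $\widetilde O(\log(N)\sqrt{dT/\overline\kappa_*})$. Variance-sensitive guarantees for Thompson sampling in finite dimension, after a warm-up, were given by Perneczky et al. (2026).

## 7. Conclusions

We have shown that the weighted information gain equals the mutual information up to an explicit dimension-free error, for arbitrary adaptive learners, and we have determined the worst-case order of that error. Three points remain open: the best constant in Theorem 4.1, which lies in $[1/12,1/6]$; the logarithmic gap in Theorem 5.3(i); and whether $\beta$ can be replaced by $\sqrt\beta$ in the permanent regret term.

## Appendix A. A Two-Sided Variance Inequality

We recall two published results.

**Lemma A.1 (Brascamp and Lieb, 1976, Theorem 4.1).** *If $X$ has density $e^{-U}$ on $\mathbb R^n$, with $U\in C^2$ and $\nabla^2U\succ0$, then $\mathrm{Var}\,g(X)\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ for every $g\in C^1$ of finite variance.*

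**Lemma A.2 (Guo et al., 2005, Theorem 2).** *Let $\mathbb E\|X\|^2<\infty$, let $Z$ be an independent standard Gaussian vector, and let $Y_\tau=\sqrt\tau X+Z$. Then $I(X;Y_S)=\frac12\int_0^S\mathbb E[\mathrm{tr}\,\mathrm{Cov}(X\mid Y_\tau)]\,d\tau$.*

The next lemma bounds the loss in Lemma A.1 for linear functions.

**Lemma A.3.** *Let $X$ have density $e^{-U}$, with $U\in C^3(\mathbb R^n)$ and $A:=\nabla^2U\succeq\tau I$ for some $\tau>0$. For a unit vector $e$, set*
$$u:=A^{-1}e,\qquad B_e:=A^{-1/2}\,\nabla^3U[u]\,A^{-1/2},$$
*where $\nabla^3U[u]_{ij}=\sum_kU_{ijk}u_k$. Then*
$$0\le\mathbb E[e^\top A^{-1}e]-\mathrm{Var}(e^\top X)\le\mathbb E\|B_e\|_F^2 .$$

*Proof.* The left inequality is Lemma A.1. For the right one, we may assume $\mathbb E\|B_e\|_F^2<\infty$.

Let $\xi$ be a smooth compactly supported vector field with Jacobian $\partial\xi$, and let $\delta\xi:=\xi^\top\nabla U-\operatorname{div}\xi$. Integration by parts gives $\mathbb E[g\,\delta\xi]=\mathbb E[\xi^\top\nabla g]$ for $g\in C^1$. Taking $g=\delta\xi$,
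$$\mathbb E(\delta\xi)^2=\mathbb E\big[\xi^\top A\xi+((\partial\xi)\xi)^\top\nabla U-\xi^\top\nabla\operatorname{div}\xi\big]=\mathbb E\big[\xi^\top A\xi+\mathrm{tr}((\partial\xi)^2)\big].$$
The last step integrates the middle term by parts and uses $\operatorname{div}((\partial\xi)\xi)=\xi^\top\nabla\operatorname{div}\xi+\mathrm{tr}((\partial\xi)^2)$. Expanding $\mathbb E(e^\top(X-\mathbb EX)-\delta\xi)^2\ge0$, we get
$$\mathrm{Var}(e^\top X)\ge\mathbb E\big[2e^\top\xi-\xi^\top A\xi-\mathrm{tr}((\partial\xi)^2)\big].\tag{3}$$
By mollification, (3) holds for all compactly supported $C^1$ fields.

Differentiating $Au=e$ gives $\partial u=-A^{-1/2}B_eA^{1/2}$. Hence
$$\mathrm{tr}((\partial u)^2)=\|B_e\|_F^2,\qquad\|(\partial u)u\|\le\|B_e\|_F/\tau,\qquad\|u\|\le1/\tau .$$
Apply (3) to $\xi=\chi_Ru$, where $\chi_R$ is a smooth cutoff with values in $[0,1]$, equal to one on the ball of radius $R$, and with $\|\nabla\chi_R\|\le1/R$. We have
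$$\mathrm{tr}((\partial\xi)^2)=\chi_R^2\|B_e\|_F^2+2\chi_R\nabla\chi_R^\top(\partial u)u+(\nabla\chi_R^\top u)^2 .$$
The last two terms vanish in $L^1$ as $R\to\infty$. Since $e^\top u=u^\top Au=e^\top A^{-1}e\le1/\tau$, dominated convergence concludes the proof. ∎

## Appendix B. Proofs

### B.1 Proofs of Section 3

*Proof of Lemma 3.1.* Mixing two weighted designs and using the concavity of $\log\det$ shows that $\overline\gamma$ is concave. Since $\overline\gamma(0)=0$, the ratio $\overline\gamma(r)/r$ is non-increasing, so $J$ is concave. The bound $2\overline\gamma(r)\le vr$ follows from $\log\det(I+A)\le\mathrm{tr}A$.

The set $\phi(\mathcal X)$ is compact. So, for $\epsilon>0$, there is an orthogonal projection $P$ of finite rank $q$ with $\|(I-P)\phi(x)\|\le\epsilon$ for all $x$. From
$$\phi\phi^\top\preceq2P\phi\phi^\top P+2(I-P)\phi\phi^\top(I-P),$$
we get $2\overline\gamma(r)\le q\log(1+2vr)+2r\epsilon^2/\lambda$. Thus $\overline\gamma(r)/r\to0$.

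Clearly $\gamma_T\le\overline\gamma(T)$. Conversely, take weights $c_i$ summing to $T$, and let $\Sigma=T^{-1}\sum_ic_i\phi(x_i)\phi(x_i)^\top$. Draw $T$ independent features $\varphi_t$, equal to $\phi(x_i)$ with probability $c_i/T$. Let
$$b_t=\varphi_t^\top\Big(\lambda I+\sum_{s<t}\varphi_s\varphi_s^\top\Big)^{-1}\varphi_t\le v.$$
Operator convexity of the inverse gives
$$\sum_{t\le T}\mathbb E[b_t]\ge\sum_{t=0}^{T-1}\mathrm{tr}\big(\Sigma(\lambda I+t\Sigma)^{-1}\big)\ge\log\det(I+T\Sigma/\lambda).$$
On the other hand, $\sum_tb_t\le(1+v)\sum_t\log(1+b_t)\le2(1+v)\gamma_T$. Hence $\overline\gamma(T)\le(1+v)\gamma_T$.

The bound on $J(T)$ follows by splitting the integral into unit intervals. ∎

### B.2 Proofs of Section 4

*Proof of Theorem 4.1.* Write $H=\nabla^2\psi(X)$. Being log-concave, $X$ has finite entropy and finite moments.

**Representation of the Deficit.** By Lemma A.2 and by direct integration, respectively,
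$$\tfrac12\int_0^S\mathbb E[\mathrm{tr}\,\mathrm{Cov}(X\mid Y_\tau)]\,d\tau=h(X+S^{-1/2}Z)-\tfrac n2\log(2\pi e)+\tfrac n2\log S,$$
$$\tfrac12\int_0^S\mathbb E[\mathrm{tr}(H+\tau I)^{-1}]\,d\tau=\tfrac12\mathbb E\log\det(I+H/S)-\tfrac12\mathbb E\log\det H+\tfrac n2\log S .$$
Let $S\to\infty$. Dominated convergence gives $\mathbb E\log\det(I+H/S)\to0$.

Also, $h(X+S^{-1/2}Z)\to h(X)$. Indeed, adding independent noise cannot decrease entropy. The limit superior is at most $h(X)$, because second moments converge and relative entropy with respect to a Gaussian is weakly lower semicontinuous.

Subtracting the two displays,
$$D(\psi)=\frac12\int_0^\infty\mathbb E\Big[\mathrm{tr}(H+\tau I)^{-1}-\mathrm{tr}\,\mathrm{Cov}(X\mid Y_\tau)\Big]d\tau.\tag{4}$$

**Bounding the Integrand.** Given $Y_\tau=y$, the potential of $X$ is $\psi(x)+\frac12\|y-\sqrt\tau x\|^2$ plus a constant. Its Hessian is $\nabla^2\psi+\tau I$, and its third derivative is $\nabla^3\psi$.

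Apply Lemma A.3, sum over $e$ in an orthonormal basis, and average over $Y_\tau$. Since $e\mapsto\|B_e\|_F^2$ is a quadratic form, the sum may be computed at each point in the eigenbasis of $\nabla^2\psi$. Hence the integrand of (4) lies between $0$ and $\mathbb E[F(\tau)]$, where
$$F(\tau):=\sum_{i,j,k}\frac{\psi_{ijk}^2}{(\eta_i+\tau)(\eta_j+\tau)(\eta_k+\tau)^2}.$$

**Integration.** Since $\psi_{ijk}$ is symmetric in its indices,
$$F(\tau)=-\frac13\,\frac{d}{d\tau}\sum_{i,j,k}\frac{\psi_{ijk}^2}{(\eta_i+\tau)(\eta_j+\tau)(\eta_k+\tau)} .$$
Thus $\int_0^\infty F(\tau)\,d\tau=\frac13\|\nabla^3\psi\|_\psi^2$. The claim follows from (4) and Tonelli's theorem. ∎

### B.3 Proofs of Section 5

*Proof of Theorem 5.1.*

**Reduction to Finite Dimension.** Fix a history. Apply Gram–Schmidt to $\phi(x_1),\dots,\phi(x_T)$, in this order, obtaining orthonormal vectors $e_j=\sum_s\alpha_{js}\phi(x_s)$ for $j\le n$. Let $\theta_j:=\sum_s\alpha_{js}f^*(x_s)$, and let $\phi_s\in\mathbb R^n$ be the coordinates of $\phi(x_s)$. With the decisions held fixed, the prior gives $\theta\sim\mathcal N(0,\lambda^{-1}I_n)$ and $f^*(x_s)=\phi_s^\top\theta$.

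The factors of the likelihood due to the learner do not involve $f^*$. So the posterior has density proportional to $\prod_sp(y_s\mid\phi_s^\top\theta)$ with respect to the prior. Its divergence from the prior can therefore be computed on $\theta$, whose posterior potential is
$$\psi(\theta)=\sum_s\big(m(\phi_s^\top\theta)-y_s\phi_s^\top\theta\big)+\frac\lambda2\|\theta\|^2+\text{const}.$$
The Hessian is $H=\lambda I_n+\sum_sw_s\phi_s\phi_s^\top$, so that
$$\tfrac12\log\det H=\widetilde\Gamma_T(f^*)+\tfrac n2\log\lambda.$$
By (1), the logarithms of its eigenvalues grow at most linearly in $\|\theta\|$, and Theorem 4.1 applies. By the definition of $D$,
$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})=\mathbb E[\widetilde\Gamma_T(f^*)\mid\mathcal I_T]+D(\psi)+\tfrac12\mathbb E\big[\lambda\|\theta\|^2-n\mid\mathcal I_T\big].$$
When $n=0$, all terms are zero.

The last term has mean zero, even though the basis is adaptive. To see this, condition on $\mathcal I_{s-1}$, on $x_s$, and on $f^*(x_1),\dots,f^*(x_{s-1})$. The past likelihood depends on $f^*$ only through these values, so $f^*$ follows the prior conditioned on them. If round $s$ creates a coordinate $\theta_j$, then $\theta_j$ is the normalized residual of $f^*(x_s)$ and is conditionally $\mathcal N(0,1/\lambda)$. Summing over $s$ gives $\mathbb E[\lambda\|\theta\|^2-n]=0$.

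Since $\mathrm{MI}_T(\pi)$ is the expected divergence,
$$\Delta_T(\pi)=\mathbb E[D(\psi)],\qquad\text{and hence}\qquad0\le\Delta_T(\pi)\le\tfrac16\,\mathbb E\|\nabla^3\psi(\theta)\|_\psi^2.\tag{5}$$

**The Third Derivative.** We have $\nabla^3\psi=\sum_s\ddot\mu(f^*(x_s))\,\phi_s^{\otimes3}$. With $C_{st}:=\phi_s^\top H^{-1}\phi_t$,
$$\|\nabla^3\psi\|_\psi^2=\sum_{s,t}\ddot\mu(f^*(x_s))\,\ddot\mu(f^*(x_t))\,C_{st}^3\le R_s^2\sum_{s,t}w_sw_t\,C_{ss}\,C_{st}^2.\tag{6}$$
Here we used Assumption 3.2, the bound $|C_{st}|\le(C_{ss}+C_{tt})/2$, and symmetry.

**Proof of (a).** Let $\eta_i$ be the eigenvalues of $H$, and let $q_i:=1-\lambda/\eta_i\in[0,1)$. The inequality $2q^2\le-\log(1-q)$ follows by integrating $4q\le1/(1-q)$. Therefore
$$\sum_{s,t}w_sw_tC_{st}^2=\sum_iq_i^2\le\frac12\sum_i\log\frac{\eta_i}\lambda=\widetilde\Gamma_T(f^*).$$
Since $C_{ss}\le v$, (a) follows from (5) and (6).

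**Proof of (b) and (c).** We have
$$\sum_tw_tC_{st}^2=\phi_s^\top H^{-1}(H-\lambda I)H^{-1}\phi_s\le C_{ss}.$$
Moreover, $C_{ss}\le\ell_s:=\|\phi(x_s)\|^2_{\widetilde V_s^{-1}(f^*)}$, because $\widetilde V_T\succeq\widetilde V_s$. So (6) is at most $R_s^2\sum_sw_s\ell_s^2$. Both claims now follow from (5) and Lemma C.1, using the concavity of $J$ for (b). ∎

*Proof of Theorem 5.2.* Let $c_-:=\min\{1,\min_x\dot\mu(f^*(x))\}$ and $c_+:=\max\{1,\max_x\dot\mu(f^*(x))\}$. Since $\det(I+A)\ge1+\mathrm{tr}A$, every learner satisfies
$$\mathbb E[\widetilde\Gamma_T(f^*)]\ge\tfrac12\,\mathbb E\log\Big(1+Tc_-\min_xk(x,x)/\lambda\Big)\longrightarrow\infty .$$
Divide Theorem 5.1(c) by $\mathbb E[\widetilde\Gamma_T(f^*)]$, let $T\to\infty$, and then let $r\to\infty$. By Lemma 3.1, this proves the first limit. Since $\widetilde\Gamma_T\le\widetilde\gamma_T$, the second ratio has limit superior at most one.

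For the lower bound, fix $\epsilon\in(0,1)$. In a number $T_0$ of rounds independent of $T$, a learner can compute an estimate $\widehat f$, taken from a fixed finite set of bounded functions, such that
$$\mathcal E:=\{\|\widehat f-f^*\|_\infty\le\epsilon\}$$
has probability at least $1-\epsilon$. It suffices to play each point of a fine net many times, invert $\mu$ at the empirical means, round and clip, and extend by nearest neighbors. This works by path continuity and the law of large numbers.

In the remaining rounds, the learner plays decisions whose weighted information gain at $\widehat f$ is at least $(1-\epsilon)\widetilde\gamma_{T-T_0}(\widehat f)$. On $\mathcal E$, the weights of $\widehat f$ and $f^*$ are within a factor $e^{R_s\epsilon}$. So, by Lemma C.2,
$$\widetilde\Gamma_T(f^*)\ge(1-\epsilon)e^{-2R_s\epsilon}\big(\widetilde\gamma_T(f^*)-\widetilde\gamma_{T_0}(f^*)\big)\qquad\text{on }\mathcal E.$$
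The same lemma gives $c_-\gamma_T\le\widetilde\gamma_T(f^*)\le c_+\gamma_T$. By $\Delta_T\ge0$ and the Cauchy–Schwarz inequality,
$$\mathrm{MI}_T(\pi)\ge(1-\epsilon)e^{-2R_s\epsilon}\Big(\mathbb E[\widetilde\gamma_T(f^*)]-\mathbb E[\widetilde\gamma_{T_0}(f^*)]-\gamma_T\sqrt{\epsilon\,\mathbb E[c_+^2]}\Big).$$
Divide by $\mathbb E[\widetilde\gamma_T(f^*)]\ge\mathbb E[c_-]\gamma_T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

*Proof of Theorem 5.3.*

**Part (i).** Take a single decision with $f^*\sim\mathcal N(0,v)$. Take Bernoulli rewards with $m(z)=\log(1+e^{z-L})$, where $L=v/\log v$. With $\alpha:=1/\log v$, the variable $u=f^*-L$ has density
$$\rho_0\,e^{-\alpha u-u^2/(2v)},\qquad\rho_0:=(2\pi v)^{-1/2}e^{-L^2/(2v)}.$$
Since $\dot\mu(f^*)\le e^{-|u|}$, splitting the integral at $|u|=\log v$ gives
$$2\,\mathbb E[\widetilde\Gamma_1(f^*)]\le\rho_0\int e^{\alpha|u|}\log(1+ve^{-|u|})\,du=O(\rho_0\log^2v).$$
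For large $v$, the marginal success probability satisfies
$$\overline p\le\rho_0\int e^{-\alpha u}\min\{1,e^u\}\,du=\rho_0\Big(\frac1\alpha+\frac1{1-\alpha}\Big)\le e^{-v/(2\log^2v)} .$$
Now $\mathrm{MI}_1=\mathbb E[\mathrm{kl}(\mu(f^*),\overline p)]$, where $\mathrm{kl}\ge0$ is the Bernoulli divergence. For large $v$, the event $0\le u\le\log v$ has probability at least $\rho_0(\log v)/3$. On this event $\mu(f^*)\ge1/2$, so the divergence is at least $\frac12\log(1/\overline p)-\log2$. Thus $\mathrm{MI}_1=\Omega(\rho_0v/\log v)$, which proves (i).

**Part (ii): The Instance.** Let $b:=(1-a)/a$, $\lambda=1$, and $\mathcal X=\{0\}\cup\{1/i:i\ge1\}$. Let $k(1/i,1/i)=i^{-b}$, with $k=0$ elsewhere. The kernel is continuous, and so are the paths almost surely.

For $q=r^a$ and weights with $\sum_ic_i\le r$,
$$\sum_i\log(1+c_ii^{-b})\le\sum_ic_iq^{-b}+b\sum_{i\le q}\log(q/i)\le(1+b)r^a .$$
So $\overline\gamma(r)=O(r^a)$.

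Consider the learner that plays $1/i$ exactly $\lceil i^b\rceil$ times for each $i\le q_T:=\lfloor(T/2)^a\rfloor$, and plays $0$ otherwise. It uses at most $2q_T^{1+b}\le T$ rounds outside $0$. Its information gain $\Gamma_T$ is at least $\frac{q_T}2\log2$, so $\gamma_T\asymp T^a$.

The values of $f^*$ are independent, so $\Delta_T$ is a sum over the decisions played. We show below that decision $1/i$ contributes at least $c/\lceil i^b\rceil$, for a universal $c>0$. This suffices, since
$$\sum_{i\le q_T}i^{-b}\asymp1+\int_1^Tu^{2a-2}\,du\asymp J(T).$$

**Part (ii): A Single Decision.** Let $z\sim\mathcal N(0,1/p)$ with $p\ge1$, observed through $n=\lceil p\rceil$ Poisson rewards. Given the rewards and $Y_\tau=\sqrt\tau z+Z$, the potential $U$ of $z$ has $A:=U''=ne^z+p+\tau$. Under this conditional law, define
$$Q(g_1,g_2):=\mathbb E[g_1'g_2'/A]-\mathrm{Cov}(g_1,g_2).$$
This form is positive semidefinite by Lemma A.1. By (4) and (5), the contribution of the decision is $\frac12\int_0^\infty\mathbb E[Q(z,z)]\,d\tau$.

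Take $g:=(U')^2-A$, so that $g'=2U'A-A'$. All the functions involved grow at most exponentially, so we may integrate by parts under the conditional law:
$$\mathbb E[U']=0,\qquad\mathbb E[g]=\mathbb E[zg]=0,\qquad\mathbb E[(U')^2A]=\mathbb E[A^2+U'A'].$$
Using $0\le A'\le A$ and $A\ge1$, we obtain
$$Q(z,g)=-\mathbb E[A'/A],\qquad Q(g,g)\le\mathbb E\big[4A^2+(A')^2/A\big]\le5\,\mathbb E[A^2].$$
Apply the Cauchy–Schwarz inequality to $Q$, and then to the average over the conditioning. This gives
$$\mathbb E[Q(z,z)]\ge\frac{(\mathbb E[A'/A])^2}{5\,\mathbb E[A^2]},$$
where $z$ now follows its prior.

For $\tau\le n$, we have $A\le n(e^z+2)$. Hence $\mathbb E[A^2]=O(n^2)$, and $A'/A\ge1/3$ on $\{z\ge0\}$. Integrating over $\tau\in[0,n]$ gives a contribution of at least $c/n$. ∎

### B.4 Proofs of Section 6

*Proof of Theorem 6.1.* Here $\mathcal H$ is finite-dimensional, and the posterior given $\mathcal I_{t-1}$ has a potential with Hessian $\widetilde V_{t-1}(f)$. Its one-dimensional marginals are log-concave. A log-concave variable deviates from its mean by more than $\beta$ standard deviations with probability at most $e^{1-\beta}$ (Lovász and Vempala, 2007, Lemma 5.7).

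Let $\mathcal G_t:=\sigma(\mathcal I_{t-1},\widetilde f_t,x_t)$. Given $\mathcal G_t$, the law of $f^*$ is still this posterior. Set $u_t:=f^*(x_t)$ and $\widetilde u_t:=\widetilde f_t(x_t)$. Let $c_t$ and $\sigma_t^2$ be the mean and variance of $u_t$ given $\mathcal G_t$. Since $\widetilde u_t$ and $f^*(x^*)$ have the same law,
$$\mathrm{BR}=\mathbb E\sum_t\big(\mu(\widetilde u_t)-\mu(u_t)\big).$$
Let $\ell_t^-:=\|\phi(x_t)\|^2_{\widetilde V_{t-1}^{-1}(f^*)}\le v$, and let $\ell_t$ be as in Lemma C.1. Lemma A.1 and the Sherman–Morrison formula give
$$\sigma_t^2\le\mathbb E[\ell_t^-\mid\mathcal G_t],\qquad\ell_t^-=(1+w_t\ell_t^-)\,\ell_t\le M\ell_t.\tag{7}$$

**Good Event.** Let $\mathcal E_t$ be the event that both $u_t$ and $\widetilde u_t$ lie in $[c_t-\beta\sigma_t,\,c_t+\beta\sigma_t]$. A union bound over the decisions gives $\Pr(\mathcal E_t^c)\le(N+1)e^{1-\beta}$. Every posterior variance is at most $v$, so
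$$\mathbb E(\widetilde u_t-u_t)^2=\mathbb E(\widetilde u_t-c_t)^2+\mathbb E\sigma_t^2\le(N+1)v.$$
By Cauchy–Schwarz and the choice of $\beta$, the events $\mathcal E_t^c$ contribute at most $R_{\dot\mu}\sqrt v$ in total.

Let $\underline w_t$ be the minimum of $\dot\mu$ on the interval above. On $\mathcal E_t$, there are two cases.

- If $2R_s\beta\sigma_t\le1$, then (1) gives $\mu(\widetilde u_t)-\mu(u_t)\le2e\beta\,\underline w_t\sigma_t$.
- Otherwise, $\mu(\widetilde u_t)-\mu(u_t)\le2R_{\dot\mu}\beta\sigma_t\le16R_{\dot\mu}R_s^3\beta^4\sigma_t^4$.

**First Case.** The variable $\underline w_t$ is $\mathcal G_t$-measurable, and $\underline w_t\le w_t$ except with probability $e^{1-\beta}$. By (7) and Lemma C.1,
$$\mathbb E\sum_t\underline w_t\sigma_t^2\le\mathbb E\sum_tw_t\ell_t^-+TR_{\dot\mu}ve^{1-\beta}\le2MG_T .$$
Since $\underline w_t\le w_t$ on $\mathcal E_t$, Cauchy–Schwarz yields
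$$\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\,\underline w_t\sigma_t\le\sqrt{2MG_T\,\mathbb E[W_T]}.$$

**Second Case.** By (7), Jensen's inequality, Lemma C.1, and $W_T\le R_{\dot\mu}T$,
$$\mathbb E\sum_t\sigma_t^4\le M^2\,\mathbb E\sum_t\ell_t^2\le M^2\,\overline\kappa_{\mathcal X}\,J(R_{\dot\mu}T).$$

**Conclusion.** Let $C_0:=16R_{\dot\mu}R_s^3\beta^4M^2\,\overline\kappa_{\mathcal X}J(R_{\dot\mu}T)+R_{\dot\mu}\sqrt v$. Using (2),
$$\begin{aligned}\mathrm{BR}&\le2e\beta\sqrt{2MG_T\,(T/\overline\kappa_*+R_s\mathrm{BR})}+C_0\\&\le2e\beta\sqrt{2MG_TT/\overline\kappa_*}+\tfrac12\mathrm{BR}+4e^2R_s\beta^2MG_T+C_0 .\end{aligned}$$
Rearranging proves the claim, since $4\sqrt2\,e\le16$ and $8e^2\le60$. ∎

## Appendix C. Technical Lemmas

The first lemma applies the potential argument to subsets of rounds, as in the elliptical potential count lemma (see Lattimore and Szepesvári, 2020, Exercise 19.3).

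**Lemma C.1 (Second-Order Weighted Potential).** *Let $\ell_s:=\|\phi(x_s)\|^2_{\widetilde V_s^{-1}(f^*)}$. For every realization and every $r>0$,*
$$\sum_{s\le T}w_s\ell_s\le2\widetilde\Gamma_T(f^*),\qquad\sum_{s\le T}w_s\ell_s^2\le\min\Big\{J(W_T),\ J(r)+\frac{4\overline\gamma(r)}r\,\widetilde\Gamma_T(f^*)\Big\}.$$

*Proof.* Let $d_s:=\det(\lambda^{-1}\widetilde V_s(f^*))$. The rank-one determinant formula gives
$$w_s\ell_s=1-d_{s-1}/d_s\le\log(d_s/d_{s-1}),$$
which proves the first claim.

Deleting the rounds outside a set $S$ can only increase $\ell_s$ for $s\in S$. So the same argument gives
$$\sum_{s\in S}w_s\ell_s\le2\overline\gamma\Big(\sum_{s\in S}w_s\Big).$$
Order the rounds so that $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$, and set $r_j:=\sum_{i\le j}w_{(i)}$. Taking $S$ to be the first $j$ rounds in this order gives $\ell_{(j)}\le2\overline\gamma(r_j)/r_j$. Since $\overline\gamma(u)/u$ is non-increasing,
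$$w_{(j)}\ell_{(j)}^2\le J(r_j)-J(r_{j-1}).$$
Summing over all $j$ gives the bound $J(W_T)$.

For the last bound, the indices with $r_j\le r$ contribute at most $J(r)$. The others satisfy $\ell_{(j)}\le2\overline\gamma(r)/r$, and we apply the first claim to them. ∎

**Lemma C.2.** *Let $A,A'$ be positive semidefinite operators of finite rank, and let $\Lambda(A):=\log\det(I+A)$. Then $\Lambda(A+A')\le\Lambda(A)+\Lambda(A')$. If $A'\preceq cA$ with $c\ge1$, then $\Lambda(A')\le c\,\Lambda(A)$.*

*Proof.* The first claim follows from
$$\Lambda(A+A')-\Lambda(A)=\Lambda\big(A'^{1/2}(I+A)^{-1}A'^{1/2}\big)\le\Lambda(A').$$
The second follows from monotonicity and $1+cx\le(1+x)^c$, as in Metelli et al. (2025). ∎
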